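# Fisher consistency of robust outcome weighted learning without reward dominance

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Robust outcome weighted learning estimates an individualized treatment rule among $k$ treatments by angle-based classification, inverting the loss when a reward is negative. Its Fisher consistency is known when the best treatment dominates every other treatment in both the positive and the negative part of the reward. We determine when this assumption can be removed. A loss that is consistent for all distributions with rewards of both signs exists if and only if $k=2$ or $k$ is odd. It can be chosen nonincreasing if and only if $k\le3$, and strictly decreasing if and only if $k=2$. Our losses are bounded and explicit, and for odd $k$ we prove a linear regret bound. For strictly decreasing losses, we replace dominance by a weaker condition adapted to the loss. We also give a necessary and sufficient condition on the rewards under which all differentiable convex losses of this kind are Fisher consistent.

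**KEYWORDS** Angle-based classifiers; calibration; multiple treatments; negative rewards; nonconvex losses

## 1. Introduction

The treatment that is best on average need not be best for a given patient. An individualized treatment rule (ITR) uses the patient's covariates to choose a treatment, with the aim of maximizing the expected reward. Outcome weighted learning (OWL) estimates such a rule by classification, with the rewards as weights (Zhao et al. 2012). Negative weights arise routinely, for example when rewards are replaced by residuals (Zhou et al. 2017).

With two treatments, a negative weight can be handled by reversing the label, and consistency reduces to that of binary classification (Chen et al. 2018; Zhou and Kosorok 2017). Wang (2026) gives a general calibration theory for binary OWL that covers nonconvex losses. With several treatments, Huang et al. (2019) accommodate negative outcomes in a different surrogate framework, and Laha et al. (2025) characterize consistent separable surrogates for multistage problems with rewards shifted to be positive.

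We study the angle-based version of label reversal, called the inverted loss. Zhang et al. (2020) proved its Fisher consistency for convex, strictly decreasing losses. They require the best treatment to have the smallest expected negative part of the reward. Fu et al. (2019) introduced robust outcome weighted learning (ROWL) and proved Fisher consistency for every differentiable loss with negative derivative. They require the best treatment to have the smallest negative part, the largest positive part and a positive mean. Both results exclude a common situation, in which the best treatment is slightly better than a competitor but has a more variable outcome.

In this article, we first determine for which $k$ the same criterion can be made consistent with no dominance assumption. The answer depends on the parity of $k$, and we construct a bounded loss in every possible case. We then return to strictly decreasing losses. We prove a theorem that contains Theorem 1 of Fu et al. (2019) and weakens its hypothesis for each of their smooth robust losses. For the convex class we find the exact hypothesis.

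Section 2 reviews ROWL and defines the new losses. Section 3 states the results, Section 4 gives examples, and Section 5 concludes. The proofs are in the Appendix.

## 2. Methodology

### 2.1. *Individualized treatment rules and the inverted loss*

Let $X$ be the covariates, $A\in\{1,\ldots,k\}$ the randomized treatment, with $\pi_a=\Pr(A=a)>0$, and $R$ an integrable reward. Fix $X=x$ and write

$$p_j=\mathbb E(R_+\mid x,A=j),\qquad q_j=\mathbb E((-R)_+\mid x,A=j),\qquad R_j=p_j-q_j,\qquad m_j=p_j+q_j,$$

where $t_+=\max(t,0)$. Treatment $j$ is *optimal* if $R_j=\max_iR_i$. The rewards are *two-sided* if all $p_j$ and $q_j$ are positive. Any positive pair $(p_j,q_j)$ comes from a normal distribution with a suitable mean and variance.

Let $\mathcal W_1,\ldots,\mathcal W_k\in\mathbb R^{k-1}$ be the unit vertices of a regular simplex centered at the origin (Zhang and Liu 2014). A decision function $\boldsymbol f$ has margins $u_j=\langle\boldsymbol f(x),\mathcal W_j\rangle$, and its rule $D_{\boldsymbol f}$ recommends a treatment with the largest margin. The map $\boldsymbol f(x)\mapsto u$ is a linear bijection onto $\mathcal Z=\{u\in\mathbb R^k:\sum_ju_j=0\}$, with $\|u\|^2=k\|\boldsymbol f(x)\|^2/(k-1)$.

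For a loss $\ell$, the population criterion of ROWL is

$$\mathcal R(\boldsymbol f)=\mathbb E\left[\frac{|R|}{\pi_A}\,\ell\big(\operatorname{sign}(R)\langle\boldsymbol f(X),\mathcal W_A\rangle\big)\right].$$

Its conditional version at $x$ is

$$\mathcal L(u)=\sum_{j=1}^k\phi_j(u_j),\qquad \phi_j(t)=p_j\ell(t)+q_j\ell(-t),\qquad u\in\mathcal Z. \tag{2.1}$$

The robust losses of Fu et al. (2019) are, for $\rho>0$,

$$V_\rho(t)=\begin{cases}1+(1-e^{\rho t})/\rho,&t<0,\\ e^{-t},&t\ge0.\end{cases}$$

### 2.2. *Two new bounded losses*

For three treatments we propose

$$U(t)=\begin{cases}4,&t\le-2,\\ -2t,&-2<t\le-1,\\ 2-(1+t)^2,&-1<t\le0,\\ (1-t)^2,&0<t\le1,\\ 0,&t>1.\end{cases} \tag{2.2}$$

This is the smoothed ramp loss of Zhou et al. (2017) with a second ramp added on $[-2,-1]$. It is bounded, Lipschitz and nonincreasing, and it is a difference of convex functions.

For every odd $k\ge3$ we define a smooth loss with narrow wells. Put

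$$w_j=(k+1)^{k-j}\quad(j<k),\qquad w_k=-\sum_{j<k}w_j,\qquad B=k|w_k|+1.$$

The numbers $\pm B^bw_j$, for integers $b\ge0$ and $1\le j\le k$, are distinct integers, which we call *centers*. Enumerate by $b=0,1,\ldots$ all triples

$$(s,\sigma,l)\in\{1,\tfrac12,\tfrac14,\ldots\}\times\{-1,1\}^k\times\{1,\ldots,k\}.$$

For the triple numbered $b$, set

$$o_j=(1-s^2)\sigma_j+s^2\{\mathbb 1(j=1)-\mathbb 1(j=k)\},\qquad y(\pm B^bw_j)=1+(1-s)\mathbb 1(j=l)\mp o_j.$$

Then $|o_j|\le1$ and $0\le y\le3$. Let $\chi:\mathbb R\to[0,1]$ be even and infinitely differentiable, with $\chi(0)=1$ and $\chi=0$ outside $(-1/k,1/k)$. Define

$$\ell_k(t)=3-\sum_{\text{centers }\xi}\{3-y(\xi)\}\chi(t-\xi). \tag{2.3}$$

The summands have disjoint supports, so $\ell_k$ takes values in $[0,3]$ and has bounded derivatives of every order.

## 3. Statistical properties

### 3.1. *Fisher consistency without dominance*

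Call $u\in\mathcal Z$ *wrong* if some nonoptimal treatment has the largest margin, possibly in a tie. The wrong vectors form a closed set. The method is *Fisher consistent* at $x$ if no minimizer of $\mathcal L$ is wrong. Theorem 1 of Fu et al. (2019) proves this for differentiable $\ell$ with $\ell'<0$, under the following hypothesis.

**Assumption 1** (Fu et al. 2019). *There is a unique optimal treatment $j$. It satisfies $R_j>0$, and $p_j\ge p_i$ and $q_j\le q_i$ for all $i$.*

The last two inequalities together are equivalent to $R_j-R_i\ge|m_j-m_i|$. Thus, if the conditional moments are continuous in $x$, the assumption fails near every point of the decision boundary at which the competing treatments have different mean absolute rewards.

Fisher consistency holds vacuously when there is no minimizer, and this can happen under Assumption 1 (Example 1). We therefore also use the stronger notion of calibration (Bartlett et al. 2006; Tewari and Bartlett 2007). The method is *calibrated* at $x$ if

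$$\inf\{\mathcal L(u):u\text{ is wrong}\}>\inf_{u\in\mathcal Z}\mathcal L(u).$$

We call a continuous loss $\ell:\mathbb R\to[0,\infty)$ *universal* for $k$ treatments if the method is calibrated for all two-sided rewards.

**Theorem 1.** *Let $k\ge2$.*

*(a) A universal loss exists if and only if $k=2$ or $k$ is odd.*

*(b) A nonincreasing universal loss exists if and only if $k\le3$.*

*(c) A strictly decreasing universal loss exists if and only if $k=2$.*

*Specifically, $V_1$ is universal for $k=2$, $U$ is universal for $k=3$, and $\ell_k$ is universal for odd $k\ge3$. For $U$ and $\ell_k$, the minimum of $\mathcal L$ is attained.*

The binary case is standard. The role of parity comes from the constraint $\sum_ju_j=0$. For even $k$, the margins can cancel in pairs, and a tie between unequal treatments can then be optimal. For odd $k$, such cancellation cannot account for $k$ nonzero margins.

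For $\ell_k$, the rewards need not be two-sided, and calibration has a quantitative form.

**Theorem 2.** *Let $k\ge3$ be odd and $\ell=\ell_k$. Suppose that every $m_j>0$, and put $\tau=\min_jm_j/\sum_jm_j$. Then $\mathcal L$ attains its minimum. For every $u\in\mathcal Z$ and every $a\in\arg\max_ju_j$,*

$$\max_jR_j-R_a\le256\,\tau^{-2}\{\mathcal L(u)-\min\mathcal L\}. \tag{3.1}$$

*If $\tau(X)\ge\tau_0>0$ almost surely, then every measurable $\boldsymbol f$ satisfies*

$$\mathbb E\big\{\max_jR_j(X)-R_{D_{\boldsymbol f}(X)}(X)\big\}\le256\,\tau_0^{-2}\{\mathcal R(\boldsymbol f)-\inf\mathcal R\}.$$

For even $k$, one can divide the patients on one treatment between two labels by an independent coin flip and apply Theorem 2 to the resulting $k+1$ labels. One extra coordinate of $\boldsymbol f$ therefore removes Assumption 1 for even $k$ as well.

### 3.2. *Fisher consistency for strictly decreasing losses*

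By Theorem 1(c), a strictly decreasing loss needs some condition on the rewards to be calibrated when $k\ge3$. We give a condition that depends on the loss. For differentiable $\ell$ with $\ell'<0$, define

$$\kappa(s,t)=\frac{\ell(-t)-\ell(-s)}{\ell(s)-\ell(t)}\quad(s<t),\qquad \kappa(t,t)=\frac{\ell'(-t)}{\ell'(t)}.$$

For $c\in(0,\infty]$, let $K_c\subset(0,\infty)$ be the set of these values over real $s,t$ with $-c\le s\le t\le c$ and $t\ge0$.

**Theorem 3.** *Let $\ell$ be differentiable with $\ell'<0$. Suppose that an optimal treatment $j$ satisfies*

$$p_j-\kappa q_j>p_i-\kappa q_i\quad\text{for all }\kappa\in K_c\text{ and all nonoptimal }i. \tag{3.2}$$

*Then no minimizer of $\mathcal L$ subject to $\|\boldsymbol f(x)\|\le c$ is wrong.*

Assumption 1 implies the inequality in (3.2) for every $\kappa>0$. Hence the case $c=\infty$ contains Theorem 1 of Fu et al. (2019). For their losses, $K_\infty$ is smaller than $(0,\infty)$, which gives strictly weaker hypotheses.

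**Corollary 1.** *Let $j$ be optimal. ROWL with the loss $V_\rho$ is Fisher consistent in each of the following cases.*

*(a) $\rho<1$, and $q_j\le q_i$ and $p_j-\rho q_j>p_i-\rho q_i$ for all nonoptimal $i$. For two-sided rewards, a minimizer then exists and the method is calibrated.*

*(b) $\rho>1$, and $p_j\ge p_i$ and $p_j-\rho q_j>p_i-\rho q_i$ for all nonoptimal $i$.*

*(c) $\rho=1$, with no condition on the rewards. Under any constraint $\|\boldsymbol f(x)\|\le c$ with $0<c<\infty$, minimizers exist and none is wrong.*

Part (c) uses the identity $V_1(t)+V_1(-t)=2$. Symmetry of this kind is a familiar tool for learning with label noise (Ghosh et al. 2015), and Zhu et al. (2023) combine a symmetric multiclass loss with a norm constraint.

Now let $\mathcal C$ be the class of nonnegative, convex, differentiable losses with $\ell'<0$. Suppose that treatment 1 is the unique optimal treatment, and put

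$$\kappa_0=\min\left\{\frac{p_1-p_j}{q_1-q_j}:q_j<q_1\right\}\in(1,\infty],$$

with $\min\emptyset=\infty$. If $\kappa_0<\infty$, let $h=p_1-\kappa_0q_1$. Let $N(\theta)$ count, with multiplicity, how many of the $2k$ numbers

$$p_j-\theta q_j,\qquad \theta p_j-q_j\qquad(j=1,\ldots,k) \tag{3.3}$$

are at most $\max(h,\theta h/\kappa_0)$.

**Theorem 4.** *For two-sided rewards with unique optimal treatment 1, the method is Fisher consistent for every $\ell\in\mathcal C$ if and only if*

$$\kappa_0=\infty,\qquad\text{or}\qquad N(\theta)\le k\ \text{ for all }\theta\in[1,\kappa_0]. \tag{3.4}$$

*In that case, for every $\ell\in\mathcal C$, a minimizer exists and the method is calibrated. For $k\le4$, condition (3.4) is equivalent to*

$$\kappa_0>\max_j\frac{p_1+q_j}{q_1+p_j}. \tag{3.5}$$

The hypotheses of Zhang et al. (2020) and Fu et al. (2019) both fall within the case $\kappa_0=\infty$. Each comparison defining $N(\theta)$ is linear in $\theta$ on $[1,\kappa_0]$, so (3.4) can be checked by sorting at most $2k$ crossing points.

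## 4. Examples

**Example 1.** Let $k=3$, $\ell=V_1$, $(p_1,p_2,p_3)=(4,3,1)$ and $q_j=2$ for all $j$. Assumption 1 holds. Up to a constant, $\mathcal L(u)=2V_1(u_1)+V_1(u_2)-V_1(u_3)$. The infimum is not attained, and the wrong vectors $(t,2t,-3t)$ approach it as $t\to\infty$. With the loss $U$, the minimum is attained and all vectors of nearly minimal risk recommend treatment 1.

**Example 2.** Let the pairs $(p_j,q_j)$ be $(4,2)$, $(2,1)$ and $(2,2)$. Treatment 1 is optimal but $q_1>q_2$, so neither earlier theorem applies. Here $\kappa_0=2$ and the right side of (3.5) is $3/2$. Every loss in $\mathcal C$ is therefore calibrated.

Now replace the third pair by $(1,5)$. The right side of (3.5) becomes $3$, so some loss in $\mathcal C$ is inconsistent. Making the worst treatment worse can thus spoil the choice between the other two. The loss $U$ is calibrated in both cases.

## 5. Conclusion

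For the unconstrained ROWL criterion, dominance can be removed by a choice of loss exactly when $k=2$ or $k$ is odd. A simple bounded monotone loss suffices for three treatments, and no nonincreasing loss suffices for more. For convex losses, Theorem 4 identifies the weakest assumption that is valid for the whole class $\mathcal C$.

These are population results. The loss $\ell_k$ has infinitely many wells and is not intended for numerical optimization. Condition (3.2) is sufficient, and we do not claim that it is necessary for a fixed nonconvex loss. Estimation rates and the finite-sample behavior of $U$ remain to be studied.

## Appendix: Technical proofs

The following lemma is used for both $U$ and $V_\rho$.

**Lemma 1.** *Let $\ell\ge0$ be continuous. Suppose that, for some $t_0>0$, each function $t\mapsto\phi_j(\pm t)$ is nondecreasing on $[t_0,\infty)$ and is larger at $t_0+1$ than at $t_0$. Then $\mathcal L$ attains its minimum, and Fisher consistency implies calibration.*

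*Proof.* Let $\delta>0$ be the smallest of these $2k$ increments. If $\max_j|u_j|\ge(k-1)(t_0+1)$, then the largest margin is at least $t_0+1$ and the smallest is at most $-t_0-1$. Move these two toward zero at equal speed until one has absolute value $t_0$. This lowers $\mathcal L$ by at least $\delta$. Hence $\{u:\mathcal L(u)\le\inf\mathcal L+\delta/2\}$ is compact. Both claims follow, since the wrong vectors form a closed set. □

**Proof of Theorem 1.** For $k=2$ and $\ell=V_1$, the risk $\mathcal L$ is a constant plus $(R_1-R_2)V_1(u_1)$, so the method is calibrated. The claims about $\ell_k$ follow from Theorem 2, which is proved independently below. Facts 1–4 give the remaining claims.

**Fact 1.** *For $k=3$, the loss $U$ is universal and the minimum is attained.*

*Proof.* Let $T=\min(U,2)$ and $\omega(t)=\min\{1,(t-1)_+\}$. The function $T$ is 2-Lipschitz, is strictly decreasing on $[-1,1]$, is constant on each side of this interval, and satisfies $T(t)+T(-t)=2$. Since $U(t)=T(t)+2\omega(-t)$,

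$$\phi_j(t)=2q_j+R_jT(t)+2p_j\omega(-t)+2q_j\omega(t).$$

Lemma 1 applies with $t_0=1$. It remains to exclude a minimizer $u$ with, after relabeling, $u_2=\max_ju_j$ and $R_1>R_2$.

A minimizer cannot have one margin above $1$ and another below $-1$. Indeed, moving both toward zero until one has absolute value $1$ strictly lowers $\mathcal L$.

Suppose that $u_2>1$. Then $u_1,u_3\ge-1$, so $u_2\le2$ and $-1\le u_1<0$. Raising $u_1$ and lowering $u_2$ by a small $\varepsilon>0$ changes $\mathcal L$ by at most $2\varepsilon\{(-R_1)_+-q_2\}$. This is negative, because $q_2>0$ and $q_2>-R_2>-R_1$.

Suppose next that $u_1<-1$. Then $u_2,u_3\le1$, so $u_1\ge-2$ and $0<u_2\le1$. The same move changes $\mathcal L$ by at most $2\varepsilon\{(R_2)_+-p_1\}$. This is negative, because $p_1>0$ and $p_1>R_1>R_2$.

Thus $-1\le u_1\le u_2\le1$, and three cases remain.

- If $u_1<u_2$, exchanging them changes $\mathcal L$ by $(R_1-R_2)\{T(u_2)-T(u_1)\}<0$.
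- If $u_1=u_2=t\in[0,1)$, the derivative in the direction $(1,-1,0)$ is $(R_1-R_2)T'(t)<0$.
- If $u=(1,1,-2)$, moving to $(1,1-\varepsilon,-2+\varepsilon)$ changes $\mathcal L$ by $R_2\varepsilon^2-2p_3\varepsilon$, which is negative for small $\varepsilon>0$.

Each case contradicts minimality. □

In Facts 2–4, write $\phi(t)=\ell(t)+\ell(-t)/2$ and $\phi_*=\inf\phi$. Treatment 1 is the unique optimal treatment in every model used there, so each vector with $u_1\le u_2$ is wrong.

**Fact 2.** *For even $k\ge4$, no loss is universal.*

*Proof.* Take $(p_j,q_j)$ to be $(2,1)$ for $j=1$, $(1,\frac12)$ for $2\le j\le k/2$, and $(\frac12,1)$ for $j>k/2$. Then

$$\mathcal L(u)=2\phi(u_1)+\sum_{2\le j\le k/2}\phi(u_j)+\sum_{j>k/2}\phi(-u_j)\ge(k+1)\phi_*.$$

The vector whose first $k/2$ margins equal $t$ and whose other margins equal $-t$ is wrong. Its risk is $(k+1)\phi(t)$. Taking the infimum over $t$ shows that calibration fails. □

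**Fact 3.** *Let $k\ge3$, and let $\ell$ be nonincreasing and universal, normalized by subtracting a constant so that $\inf\ell=0$. Then the zero set of $\ell$ is $[t_*,\infty)$ for some $t_*>0$, and $\phi(t_*)=\phi_*$. In particular, $\ell$ is not strictly decreasing.*

*Proof.* First take the pairs $(2,1),(1,\frac12),(\frac12,1),\ldots,(\frac12,1)$, so that

$$\mathcal L(u)=2\phi(u_1)+\phi(u_2)+\sum_{j\ge3}\phi(-u_j)\ge(k+1)\phi_*. \tag{A.1}$$

Put $z=(k-2)/2$ and $v(t)=(zt,zt,-t,\ldots,-t)$. This vector is wrong and has risk $3\phi(zt)+(k-2)\phi(t)$. Since $\ell$ is monotone, $\phi(t)$ has a limit in $[0,\infty]$ as $t\to\infty$. Calibration forces this limit to exceed $\phi_*$.

We next show that no $t_1$ satisfies both

$$\ell(t_1)>0\qquad\text{and}\qquad\inf_{t\ge t_1}\phi(t)>\phi_*. \tag{A.2}$$

Suppose that one does, and take the pairs $(2,1),(1,\varepsilon),(\varepsilon,\varepsilon),\ldots,(\varepsilon,\varepsilon)$. A vector that is not wrong has $u_1>u_2$, so $u_1\ge t_1$ or $u_2\le t_1$. It therefore satisfies

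$$\mathcal L(u)\ge2\phi(u_1)+\ell(u_2)\ge2\phi_*+\delta$$

for some $\delta>0$ independent of $\varepsilon$. Since $k\ge3$, the first two margins can be chosen freely. So some fixed $u\in\mathcal Z$ has $2\phi(u_1)+\ell(u_2)<2\phi_*+\delta/2$. For small $\varepsilon$, its risk is below $2\phi_*+\delta$. All vectors of nearly minimal risk are then wrong, a contradiction.

The second inequality in (A.2) holds for large $t_1$, so $\ell$ eventually vanishes. Also $\ell(0)>0$, since otherwise $u=0$ is a wrong minimizer of (A.1). The zero set is thus $[t_*,\infty)$ with $t_*>0$, and $\phi$ is nondecreasing there. If $\phi(t_*)>\phi_*$, continuity would give (A.2) for $t_1$ slightly below $t_*$. □

**Fact 4.** *For $k\ge5$, no nonincreasing loss is universal.*

*Proof.* Suppose that $\ell$ is such a loss. Apply Fact 3, and rescale the argument of $\ell$ so that $t_*=1$. Now $z>1$. If $\ell(-z)=\ell(-1)$, then $\phi(z)=\phi(1)=\phi_*$, and $v(1)$ is a wrong minimizer of (A.1). Hence $\ell(-z)>\ell(-1)$.

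Take the pairs $(1+2\varepsilon,2\varepsilon),(1,\varepsilon),(\varepsilon,1),\ldots,(\varepsilon,1)$ with $\varepsilon$ small. Then $\mathcal L(v(1))=C\varepsilon$, where $C=3\ell(-z)+(k-2)\ell(-1)$. Consider any $u$ with $\mathcal L(u)\le(C+1)\varepsilon$ and $u_1>u_2$. The following estimates are uniform over such $u$ as $\varepsilon\to0$.

The values $\ell(u_2)$ and $\ell(-u_j)$, $j\ge3$, are at most $(C+1)\varepsilon$. Hence $u_j\le-1+o(1)$ for $j\ge3$. It follows that $u_1\ge z-o(1)$, and so $\ell(u_1)=0$ for small $\varepsilon$. Exchanging $u_1$ and $u_2$ then changes the risk by

$$\varepsilon\{2\ell(u_2)+\ell(-u_2)-\ell(-u_1)\}.$$

If $u_2\ge1$, this is nonpositive by monotonicity. If $u_2<1$, the expression in braces is at most $\ell(-1)-\ell(-z)+o(1)<0$. So for small $\varepsilon$, every vector of nearly minimal risk is wrong or can be replaced by a wrong vector of no greater risk. Calibration fails. □

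This completes the proof of Theorem 1. ∎

**Proof of Theorem 2.** The centers are placed by positional encoding, a standard device in subset-sum reductions.

**Fact 5.** *If $k$ centers, with repetitions allowed, sum to zero, then they are a rearrangement of $B^b(w_1,\ldots,w_k)$ or of its negative, for some $b$.*

*Proof.* Let $c_{bj}$ be the number of occurrences of $B^bw_j$ minus the number of occurrences of $-B^bw_j$. Then $\sum_{b,j}|c_{bj}|\le k$. Moreover, $\sum_{b,j}c_{bj}$ has the parity of $k$, so some $c_{bj}$ is nonzero.

The integers $d_b=\sum_jc_{bj}w_j$ satisfy $|d_b|<B$ and $\sum_bB^bd_b=0$. The first nonzero $d_b$ would be divisible by $B$, so all of them vanish. Next,

$$0=d_b=\sum_{j<k}(c_{bj}-c_{bk})(k+1)^{k-j},\qquad|c_{bj}-c_{bk}|\le k.$$

The same argument in base $k+1$ gives $c_{b1}=\cdots=c_{bk}$. For some $b$ this common value is nonzero. It must be $\pm1$, and this accounts for all $k$ centers. □

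Write $M=\sum_jm_j$, $\mu=\min_jm_j=\tau M$ and $S=\sum_j|R_j|\le M$. Put

$$Q=S-(\max_jR_j-\min_jR_j)\in[0,M],\qquad F(s)=Qs^2-\mu s.$$

For $u$ and $a$ as in the theorem, let $\Delta=\max_jR_j-R_a$, so that $\Delta\le M$.

If $|t-\xi|<1/k$ for a center $\xi$, then $\ell_k(\pm t)\ge\ell_k(\pm\xi)$, and hence $\phi_j(t)\ge\phi_j(\xi)\ge m_j-|R_j|$. For every other $t$ we have $\phi_j(t)=3m_j$. Consequently, if some margin is at distance at least $1/k$ from every center, then

$$\mathcal L(u)\ge M-S+2\mu. \tag{A.3}$$

Otherwise, round each margin to its nearest center. The sum of the rounded margins is an integer of absolute value less than $1$, so it is zero. Rounding does not increase $\mathcal L$. By Fact 5 the rounded margins are distinct, so rounding also preserves their order.

Let $(s,\sigma,l)$ be the triple numbered by the $b$ of Fact 5, and let $a'$ be the treatment with the smallest margin. For either sign in Fact 5, the risk of the rounded vector has the form

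$$M+(1-s)m_{l'}-(1-s^2)\sum_j\sigma'_jR_j-s^2(R_a-R_{a'})$$

for a treatment $l'$ and a sign vector $\sigma'$. Therefore

$$\mathcal L(u)\ge M-S+\mu+F(s)+s^2\Delta. \tag{A.4}$$

For each dyadic $s$, all choices of $l'$, $\sigma'$ and $a\ne a'$ occur among the vectors of centers. Choose $m_{l'}=\mu$ and $\sigma'_jR_j=|R_j|$, with $a$ a best treatment and $a'$ a worst one. This gives equality in (A.4) with $\Delta=0$.

There is a dyadic $s_0\in(\tau/4,\tau/2]$, and it satisfies $F(s_0)\le-\mu s_0/2<-\mu\tau/8$. Since $F(s)\to0$ as $s\to0$, the minimum $F_*$ over $s\in\{1,\frac12,\ldots\}$ is attained, and $F_*<-\mu\tau/8$. By (A.3) and (A.4),

$$\min\mathcal L=M-S+\mu+F_*.$$

We can now bound the excess $\mathcal L(u)-\min\mathcal L$ from below.

- In case (A.3), it is at least $\mu\ge\tau\Delta$.
- In case (A.4) with $s\ge\tau/16$, it is at least $s^2\Delta\ge\tau^2\Delta/256$.
- In case (A.4) with $s<\tau/16$, it is at least $F(s)-F_*\ge\mu\tau/16\ge\tau^2\Delta/16$.

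This proves (3.1). For each $x$, a minimizer can be chosen from a fixed countable set of vectors, so it can be chosen measurably. Integrating (3.1) gives the last assertion. ∎

**Proof of Theorem 3.** We refine the exchange argument of Zhang and Liu (2014) and Fu et al. (2019). Suppose that a minimizer has $u_i=t=\max_lu_l\ge0$ with $i$ nonoptimal, and put $s=u_j$. The feasible set is invariant under permutations of the margins, and $|s|,|t|\le c$.

If $s<t$, exchanging $u_i$ and $u_j$ changes the risk by

$$-\{\ell(s)-\ell(t)\}\{(p_j-p_i)-\kappa(s,t)(q_j-q_i)\}<0.$$

If $s=t$, let $d=e_j-e_i$ be the difference of two coordinate vectors. It is orthogonal to $u$. Take the curve $(u+\varepsilon d)\|u\|/\|u+\varepsilon d\|$ if $u\ne0$, and the curve $\varepsilon d$ if $u=0$. The curve is feasible for small $\varepsilon$ and has initial velocity $d$. The derivative of the risk along it at $\varepsilon=0$ is

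$$\ell'(t)\{(p_j-p_i)-\kappa(t,t)(q_j-q_i)\}<0.$$

Both cases contradict minimality. ∎

**Proof of Corollary 1.** For $0\le s\le t$, Cauchy's mean value theorem gives $\kappa(s,t)=e^{(1-\rho)\zeta}$ for some $\zeta\ge0$. For $s<0\le t$,

$$\kappa(s,t)=\frac{\beta(t)+\alpha(-s)}{\alpha(t)+\beta(-s)},\qquad\alpha(t)=1-e^{-t},\qquad\beta(t)=\frac{1-e^{-\rho t}}{\rho}.$$

If $\rho<1$, then $\beta\ge\alpha\ge\rho\beta$ on $[0,\infty)$, so $K_\infty\subset[\rho,\infty)$. If $\rho>1$, these inequalities are reversed, so $K_\infty\subset(0,\rho]$. If $\rho=1$, then $K_c=\{1\}$. In each case the stated hypothesis implies (3.2).

For $\rho<1$ and two-sided rewards, the derivatives of $\phi_j(t)$ and $\phi_j(-t)$ at $t>0$ are $q_je^{-\rho t}-p_je^{-t}$ and $p_je^{-\rho t}-q_je^{-t}$. Both are eventually positive, so Lemma 1 completes (a). Existence in (c) follows from compactness. ∎

**Proof of Theorem 4.** For $\ell\in\mathcal C$, we have $\ell(-t)\to\infty$ as $t\to\infty$, so $\mathcal L$ has compact sublevel sets. Minimizers therefore exist, and Fisher consistency is equivalent to calibration.

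The function $g=-\ell'$ is positive, continuous and nonincreasing. Put

$$\gamma_j(t)=p_jg(t)-q_jg(-t),$$

which is also continuous and nonincreasing. As in Zou et al. (2008), we use the Lagrange conditions. By convexity, $u\in\mathcal Z$ is a minimizer if and only if

$$\gamma_j(u_j)=\lambda\quad\text{for all }j\text{ and some }\lambda. \tag{A.5}$$

Let $H(\kappa)=\max_j(p_j-\kappa q_j)$. For $1\le\kappa<\kappa_0$, only treatment 1 attains this maximum. For $\kappa\ge\kappa_0$, some other treatment attains it. If $\kappa_0<\infty$, then $H(\kappa_0)=h$, and so

$$N(\kappa_0)>k\iff\min_j(\kappa_0p_j-q_j)\le h. \tag{A.6}$$

**Fact 6.** *If some $\ell\in\mathcal C$ has a wrong minimizer, then (3.4) fails.*

*Proof.* Let $u$ satisfy (A.5), with $u_i=\bar u=\max_ju_j$ and $i\ne1$. Then $\gamma_j(\bar u)\le\lambda=\gamma_i(\bar u)$ for all $j$. So $i$ attains $H(\kappa)$ at $\kappa=g(-\bar u)/g(\bar u)\ge1$, which forces $\kappa_0\le\kappa<\infty$. By continuity, there is $t_0\in(0,\bar u]$ with $g(-t_0)/g(t_0)=\kappa_0$. It satisfies

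$$\lambda\le\gamma_i(t_0)\le g(t_0)h. \tag{A.7}$$

If some $u_l\le-t_0$, then $g(t_0)(\kappa_0p_l-q_l)=\gamma_l(-t_0)\le\lambda$. By (A.6) and (A.7), $N(\kappa_0)>k$.

Otherwise all margins exceed $-t_0$, and

$$\int_0^{t_0}\#\{j:u_j\le-t\}\,dt=\sum_j(-u_j)_+=\sum_j(u_j)_+\ge\int_0^{t_0}\#\{j:u_j>t\}\,dt.$$

Just below $t_0$, the first count is zero and the second is positive. So the first exceeds the second at some $t\in(0,t_0)$. For this $t$,

$$\#\{j:u_j\le t\}+\#\{j:u_j\le-t\}\ge k+1.$$

Hence at least $k+1$ of the numbers $\gamma_j(t),\gamma_j(-t)$ are at most $\lambda$. After division by $g(t)$, these are the numbers (3.3) with $\theta=g(-t)/g(t)\in[1,\kappa_0]$.

Since $g$ is nonincreasing, $\theta/\kappa_0\le g(t_0)/g(t)\le1$. Thus (A.7) gives $\lambda/g(t)\le\max(h,\theta h/\kappa_0)$, and $N(\theta)>k$. □

**Fact 7.** *If (3.4) fails, then some $\ell\in\mathcal C$ has a minimizer whose unique largest margin belongs to a nonoptimal treatment.*

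*Proof.* It suffices to construct a positive, continuous, nonincreasing $g$ and such a vector $u\in\mathcal Z$ satisfying (A.5). Indeed, for $t_1>\max_j|u_j|$, the loss

$$\ell(t)=\int_t^\infty g(r)e^{-(r-t_1)_+}\,dr$$

belongs to $\mathcal C$ and has derivative $-g$ at all the points $\pm u_j$. Let $\theta\in[1,\kappa_0]$ satisfy $N(\theta)>k$.

*Case 1: $\min_j(\kappa_0p_j-q_j)\le h$.* As $\kappa\to\infty$, we have $\min_j(\kappa p_j-q_j)\to\infty$ and $H(\kappa)\to-\infty$. So the two have a common value $\lambda$ at some $\kappa\ge\kappa_0$. Let $l$ attain the minimum, and let $i\ne1$ attain $H(\kappa)$. Since $\kappa p_i-q_i>p_i-\kappa q_i$, we have $l\ne i$.

Take $g=\kappa$ on $(-\infty,-1]$ and $g=1$ on $[0,\infty)$, with linear interpolation between. Then $\gamma_j(1)\le\lambda\le\gamma_j(-1)$ for every $j$. For $j\ne i,l$, choose $u_j\in[-1,1]$ with $\gamma_j(u_j)=\lambda$. Put $u_i=k$, and choose $u_l$ to make the sum zero, so that $u_l\le-2$. Since $\gamma_i=\lambda$ on $[1,\infty)$ and $\gamma_l=\lambda$ on $(-\infty,-1]$, condition (A.5) holds.

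*Case 2: $\min_j(\kappa_0p_j-q_j)>h$.* By (A.6), $\theta<\kappa_0$. Define $\vartheta$ on $[0,\infty)$ by $\vartheta(0)=1$, $\vartheta=\theta$ on $[1,k+1]$ and $\vartheta=\kappa_0$ on $[k+2,\infty)$, with linear interpolation between. For $t\ge0$, set

$$\big(g(t),\,g(-t),\,\lambda\big)=\begin{cases}(1,\ \vartheta(t),\ h),&h\ge0,\\ (1/\vartheta(t),\ 1,\ h/\kappa_0),&h<0.\end{cases}$$

In both cases, $\lambda/g(1)=\max(h,\theta h/\kappa_0)$, and $\gamma_j(k+2)\le\lambda<\gamma_j(-k-2)$ for every $j$. The sets

$$I_+=\{j:\gamma_j(1)>\lambda\},\qquad I_-=\{j:\gamma_j(-1)\le\lambda\}$$

are disjoint, and $N(\theta)=k-|I_+|+|I_-|$. Hence $|I_-|>|I_+|$.

Each $\gamma_j$ is constant on $[1,k+1]$ and on $[-k-1,-1]$. So the equation $\gamma_j(u_j)=\lambda$ has a solution in $[k+1,k+2]$ for $j\in I_+$, in $[-k-2,-k-1]$ for $j\in I_-$, and in $[-1,1]$ for the other $j$.

Let $i\ne1$ attain $H(\kappa_0)$. Since $\theta<\kappa_0$ and $p_i,q_i>0$, we have $\gamma_i(1)>\gamma_i(k+2)=\lambda$. Thus $i\in I_+$, and we may take $u_i=k+2$. These solutions satisfy

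$$\sum_ju_j\le-(k+1)(|I_-|-|I_+|)+k<0.$$

Increase $u_i$ until the sum is zero. This preserves (A.5), because $\gamma_i$ is constant on $[k+2,\infty)$. It also makes $u_i$ the unique largest margin. □

Facts 6 and 7 prove the characterization (3.4). Finally, let $k\le4$ and $1\le\theta<\kappa_0<\infty$. At least two treatments attain $H(\kappa_0)$. For each of them, both numbers in (3.3) exceed $\max(h,\theta h/\kappa_0)$. Hence $N(\theta)\le2k-4\le k$. Only $\theta=\kappa_0$ needs to be checked, and (A.6) turns this check into (3.5). ∎
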